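# Learning in the One-Warehouse Multistore System with Fixed Shipment Costs and Censored Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** A warehouse with finite stock supplies $N$ stores, without lead times, for $T$ periods. Demand is i.i.d. over time with unknown distribution, and only sales are observed. Bekci, Gümüş, and Miao (2023) proved a regret bound of $\tilde O(N\sqrt T)$ for linear shipment costs and left fixed costs open. We give one algorithm for arbitrary fixed costs and arbitrary demand distributions on a known bounded interval away from zero. Its regret against the optimal policy is $\tilde O(N\sqrt T)$, with no assumption on densities or on the optimal dual price. This rate is tight up to logarithms: for $N\ge2$, any positive fixed cost at which uniform demand is worth serving forces worst-case regret $\Omega(N\sqrt T)$. The worst case is atypical, however. If the lost-sales costs, fixed costs, and stock per store-period are drawn independently from bounded densities, the expected regret is $\tilde O(N+\sqrt T)$. The regret is polylogarithmic in $T$ under explicit growth conditions, for finitely supported demand at all but finitely many stock rates, and in the original setting of zero fixed costs and densities bounded above and below.

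**Keywords:** inventory control • demand learning • one-warehouse multistore system • fixed costs • censoring • regret

## 1. Introduction

A retailer of seasonal goods often buys once, holds the stock centrally, and sends it to stores as sales reveal demand. Each delivery must be picked, driven, and received, so part of its cost does not depend on its size. The planner must therefore decide how often to visit each store, as well as how much of the scarce stock to give it.

Bekci et al. (2023) studied this one-warehouse multistore (OWMS) problem with censored demand and linear shipment costs. Their Theorem 1 gives regret $\tilde O(N\sqrt T)$ when the demand densities have known positive lower and upper bounds and the optimal dual price does not exceed any store's margin. They conjectured that the optimal order is $N\log T$, and they named fixed costs as an open direction.

Fixed costs remove the convexity on which their binary searches rely. A store's best policy can jump as the dual price moves, and its sales rate can be discontinuous in its policy parameters. Censoring can also hide a better policy with a much larger delivery size.

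We write $x^\pm:=\max(\pm x,0)$. Both $X\lesssim Y$ and $X=\tilde O(Y)$ mean that $X$ is at most $Y$ times a constant times a fixed power of $\log(2NT)$.

Our results hold under Assumption 1, whose main requirement is that demand lie in a known interval $[\underline D,\overline D]$ with $\underline D>0$. All upper bounds are attained by the same algorithm.

1. **The worst-case rate with fixed costs.** The regret is $\tilde O(N\sqrt T)$ for all fixed costs, demand distributions, and initial stocks (Theorem 1(a)). For $N\ge2$ and a suitable stock, an $\Omega(N\sqrt T)$ lower bound holds with nearly uniform demand, for every positive fixed cost at which a store is worth supplying (Theorem 2).

2. **Faster rates outside the worst case.** If the dual function grows quadratically, only stores with competing near-optimal policies contribute a $\sqrt T$ term. That term disappears when their ties are nondegenerate (Theorem 1(b),(c)). For any given demand distributions, independent costs and stock with bounded densities give expected regret $\tilde O(N+\sqrt T)$ (Corollary 1).

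3. **Polylogarithmic regret.** With fixed costs, the regret is polylogarithmic for almost all costs when the stock rate exceeds mean demand (Corollary 1). The same holds for finitely supported demand at all but finitely many stock rates (Corollary 2). With zero fixed costs and densities bounded above and below, it holds for every initial stock (Corollary 3).

The main new tool is a stability inequality for $(s,S)$ policies, Lemma 2(i). It bounds the loss from optimizing an optimistic demand model by a product of the model error and the change in sales rate and shipment frequency, plus the squared error. It needs neither a density nor convexity of the cost.

Section 2 reviews related work, and Section 3 sets up the model. Section 4 presents the algorithm and proves the main theorem. Section 5 derives the corollaries, Section 6 proves the lower bound, and Section 7 concludes. The lemmas are proved in the appendix.

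## 2. Literature Review

### 2.1. Inventory Control with Demand Learning

Huh and Rusmevichientong (2009) and Besbes and Muharremoglu (2013) study learning from censored demand without fixed costs. For one location with fixed costs and unlimited supply, Yuan et al. (2021) obtain $\tilde O(\sqrt T)$ regret under censoring, and Davoodi et al. (2022) obtain the same order for discrete demand.

We borrow three devices from the learning literature. Han et al. (2026) implement optimism for base-stock policies by biasing the estimated distribution function downward. Zhang et al. (2018) change policies only at stockouts. Jaksch et al. (2010) update a model when observation counts double, and our refresh rule is a variant for a continuum of inventory levels.

### 2.2. One-Warehouse Multistore System

For known demand, Miao et al. (2022) analyze Lagrangian policies, and Chao et al. (2025) improve them by readjustment. Miao et al. (2025) allow fixed costs and show that a mixture of two $(s,S)$ policies per store is near optimal. Our benchmark and our use of mixtures follow these papers.

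For unknown demand, the closest results are those of Bekci et al. (2023) and the multiwarehouse extension of Miao et al. (2023). Both have linear shipment costs and square-root regret. We know of no earlier learning guarantee for the OWMS system with fixed costs.

Re-solving on a geometric schedule comes from revenue management (Jasin 2014). Logarithmic regret under nondegeneracy is known in online linear programming (Li and Ye 2022, Lyu 2026), where each request is seen in full before the decision. Our random-cost model is in the spirit of smoothed analysis (Spielman and Teng 2004).

## 3. Model Description and Formulations

### 3.1. Model Primitives and the Optimization Problem

The warehouse starts with $W\ge0$ units, the stores start empty, and $T\ge2$. In period $t$, the planner raises the inventory of store $i$ from $I_{i,t}$ to $y_{i,t}\ge I_{i,t}$. Demand $D_{i,t}$ then arrives, and $I_{i,t+1}=(y_{i,t}-D_{i,t})^+$. Total shipments may never exceed $W$. A policy $\pi$ has cost

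$$
V^\pi:=wW+\mathbb E\sum_{i,t}\Big[K_i\mathbf 1\{y_{i,t}>I_{i,t}\}+c_i(y_{i,t}-I_{i,t})+h_i(y_{i,t}-D_{i,t})^++b_i(D_{i,t}-y_{i,t})^+\Big].
$$

Here $w$ is the unit disposal cost at the warehouse, and $c_i$ is the unit shipment cost net of $w$. The model of Bekci et al. (2023) has $K_i=0$. Define the *margin* $p_i:=b_i-c_i$, the largest margin $\Lambda:=\max_ip_i$, and the *stock rate* $\rho:=W/T$.

**Assumption 1.** *The demand vectors are i.i.d. over time, and $D_{i,t}\in[\underline D,\overline D]$ for known $0<\underline D<\overline D$. The costs are known and satisfy $K_i\ge0$, $h_i\ge\underline h>0$, $0\le p_i\le\bar p$, $\Lambda>0$, and $c_i+h_i\ge0$.*

The distribution $F_i$ of $D_{i,t}$ is otherwise arbitrary, and the stores may be dependent. The last inequality rules out making a profit by emptying the warehouse into a store in the final period. Constants $C$, and those hidden in $\lesssim$, depend only on $\underline D,\overline D,\underline h,\bar p$ and on upper bounds for $h_i,|c_i|,K_i$, unless stated otherwise.

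### 3.2. Demand Learning and Regret

A learning policy observes only the sales $\min(y_{i,t},D_{i,t})$. Its regret is $\mathcal R(\pi):=V^\pi-V^*$, where $V^*$ is the optimal cost over all feasible nonanticipating policies that know the demand distribution.

### 3.3. Lagrangian Relaxation–Based Benchmark

We omit the store index when discussing one store. Its *profit at margin $p$* in a period is

$$p\min(y,D)-h(y-D)^+-K\mathbf 1\{y>I\}.$$

Let $P$ be the total profit of all stores at the margins $p_i$. Shipments equal sales plus final inventory, so

$$
V^\pi=V_0-\mathbb EP+\sum_ic_i\,\mathbb EI_{i,T+1},\qquad V_0:=wW+T\sum_ib_i\,\mathbb ED_{i,1}.\tag{1}
$$

Put $B:=\overline D(1+\bar p/\underline h)$ and $H:=\lceil B/\underline D\rceil$. A *rule* $\sigma$ is either *idle*, meaning that it never ships, or a pair $(s,S)$ with $0\le s\le S\le B$ and $S>0$. The pair raises inventory to $S$ whenever it is at most $s$. For the idle rule we set $S=0$.

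A *cycle* runs from one shipment until just before the next and lasts at most $H$ periods. Under a demand distribution $F$, a rule has a *performance vector* $z=(a,\nu,\bar y)$. Its entries are the long-run sales per period, shipments per period, and mean post-delivery inventory. The long-run profit rate is

$$J(z;p):=(p+h)a-K\nu-h\bar y.$$

Let $\mathcal Z^F$ be the closure of the set of performance vectors, and let $g(p):=\max_{z\in\mathcal Z^F}J(z;p)\ge0$. Under the true distributions, define

$$q(\lambda):=\lambda\rho+\sum_ig_i(p_i-\lambda).$$

Fix a minimizer $\lambda^*$ of $q$ on $[0,\Lambda]$, and put $q^*:=q(\lambda^*)$.

**Lemma 1.** *(i) For every $F$ on $[\underline D,\overline D]$ and $|p|\le\bar p$, the value $g(p)$ is attained by a canonical rule $\sigma(F,p)$, constructed in Appendix A. This rule is idle if $p\le0$. If it is not idle, each cycle ends with an empty shelf with probability $\chi\ge1/H$. If $K=0<p$, it has $s=S=\min\{y:F(y)\ge p/(p+h)\}$.*

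*(ii) Let $Q_i$ be the total sales of store $i$ under a feasible policy $\pi$. For all $\lambda_i\in[0,\Lambda]$,*

$$V^\pi\ge V_0-\sum_i\big[\lambda_i\mathbb EQ_i+Tg_i(p_i-\lambda_i)\big]-CN.$$

*In particular, $V^*\ge V_0-Tq^*-CN$.*

### 3.4. Technical Conditions for Faster Rates

The algorithm does not use the following quantities. For $z,z'\in\mathcal Z^{F_i}$, define

$$\Delta_i(z;\lambda):=g_i(p_i-\lambda)-J_i(z;p_i-\lambda),\qquad d(z,z'):=|a-a'|+|\nu-\nu'|.$$

The gap $\Delta_i$ is nonnegative and $\overline D$-Lipschitz in $\lambda$. Consider the inequality

$$d(z,z')^2\le M\big[\Delta_i(z;\lambda)+\Delta_i(z';\lambda)+1/T\big].\tag{2}$$

Let $M_i(\lambda)$ be the least $M\ge1$ for which (2) holds for all $z,z'$, and put $M_i:=M_i(\lambda^*)$. This constant is large when two quite different rules are nearly tied.

Let $M_i^\circ\le M_i$ be the least $M\ge1$ such that every $z$ satisfies (2) at $\lambda^*$ for *some* $z'$ with $\Delta_i(z';\lambda^*)=0$. This constant measures growth away from the whole optimal set, so it can stay bounded under exact ties.

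## 4. Proposed Algorithm for Censored Demand

### 4.1. The Algorithm and Its Performance

#### 4.1.1. Algorithm Overview

The algorithm, optimistic re-solving (ORS), keeps for each store a model $G_i$ that overstates demand. The warehouse sets a price at which the modeled sales rates meet a target. It corrects this target each time the remaining horizon halves.

Put $m:=\lceil2H\log T\rceil$, $\ell:=mH$, and $T_1:=\ell\lfloor T/\ell\rfloor$. Divide the first $T_1$ periods into *blocks* of length $\ell$, indexed by $j$. Group the blocks into *phases*, each containing half of the remaining blocks, rounded up. Let $k(j)$ be the phase of block $j$, and let $T_k$ be the number of these periods remaining when phase $k$ starts. There are $O(\log T)$ phases, and the last consists of one block.

Each store operates in consecutive *runs*. A run starts with an empty shelf and follows one rule until the shelf is empty again, except that it makes at most $m$ shipments. An idle run lasts one period. Every run lasts at most $\ell$ periods, so every store starts a run in every block.

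#### 4.1.2. The Inner Loop of Estimating Demand

For one store, let $n_t(x):=\#\{t'<t:y_{t'}>x\}$, and define

$$
\hat F_t(A):=\sum_{t'<t:\ D_{t'}<y_{t'}}\frac{\mathbf 1\{D_{t'}\in A\}}{n_t(D_{t'})}.
$$

This estimate uses sales data only. For $l\ge0$, let $A_l$ be the interval $\{x\ge0:2^l\le n_t(x)<2^{l+1}\}$. Put $\beta:=2+\sqrt{\log(2NT^4)}$. To *refresh* the model at time $t$ is to set

$$
G(x):=\min\Big\{1,\ \sum_l\Big[\Big(\sqrt{\hat F_t(A_l\cap[0,x])}-4\beta2^{-l/2}\Big)^+\Big]^2\Big\}\quad(x<\overline D),\tag{3}
$$

and $G(x):=1$ for $x\ge\overline D$. At $t=1$, this gives a point mass at $\overline D$.

Suppose block $j$ starts at time $t_j$ and uses a model built at time $t'\le t_j$. Its *outdated set* is

$$\mathcal O_j:=\{x:1+n_{t_j}(x)>2(1+n_{t'}(x))\}.$$

Block $j$ *triggers* a refresh if an uncensored demand falls in $\mathcal O_j$ during the block.

#### 4.1.3. The Outer Loop of Setting the Price

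For $\lambda\in\{0,\Lambda/T,\dots,\Lambda\}$, let $\alpha_i(\lambda)$ be the sales rate of $\sigma(G_i,p_i-\lambda)$ under $G_i$. Interpolate linearly between grid points. Comparing the optimality inequalities at two prices shows that $\alpha_i$ is nonincreasing. Also, $\alpha_i(\Lambda)=0$.

For a nonidle rule that is canonical for $G_i$, let $\hat\tau:=1/(\nu\chi)$, computed under $G_i$. For the idle rule, let $\hat\tau:=1$. Lemma 1 gives $\hat\tau\in[1,H^2]$.

**Algorithm 1 (ORS).** Set $\rho_1:=\rho$ and initialize the models by (3). In block $j$ of phase $k$:

1. Refresh the models for which the previous block triggered a refresh.
2. Let $\lambda_j$ be the least $\lambda\in[0,\Lambda]$ with $\sum_i\alpha_i(\lambda)\le\rho_k^+$, and put $\alpha_{i,j}:=\alpha_i(\lambda_j)$. The *plan* of store $i$ consists of its canonical rules at the two grid points around $\lambda_j$, with the interpolation weights.
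3. Whenever a store starts a run, draw a rule from its plan with probability proportional to the rule's weight divided by its $\hat\tau$.
4. At the end of phase $k$, let $X_k$ be the total sales in the phase minus $\ell\sum_{j:k(j)=k}\sum_i\alpha_{i,j}$. If another phase follows, set $\rho_{k+1}:=\rho_k-X_k/T_{k+1}$.

Stop all shipments after period $T_1$, or as soon as a period's requests exceed the warehouse stock.

By bisection, step 2 requires $O(N\log T)$ solutions of a single-store problem with known demand.

**Theorem 1.** *Under Assumption 1, ORS has the following guarantees.*

*(a) For every $W$,*

$$\mathcal R(\pi^{\rm ORS})\lesssim N\sqrt T.$$

*(b) Suppose that, for some $\kappa\in(0,1]$,*

$$q(\lambda)-q^*\ge\kappa N(\lambda-\lambda^*)^2\quad\text{on }[0,\Lambda].\tag{4}$$

*Then, for every set of stores $\mathcal E$, with $\bar M:=1+N^{-1}\sum_{i\notin\mathcal E}M_i$,*

$$\mathcal R(\pi^{\rm ORS})\lesssim\bar M^2N/\kappa+|\mathcal E|\sqrt T.$$

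*(c) Suppose in addition that $M_i\le M$ for $i\notin\mathcal E$ and $M_i^\circ\le M$ for $i\in\mathcal E$. If $\lambda^*\notin(0,\kappa)$ and $q(\lambda)-q^*\ge\kappa|\mathcal E||\lambda-\lambda^*|$ on $[0,\Lambda]$, then*

$$\mathcal R(\pi^{\rm ORS})\lesssim M^2N/\kappa^4.$$

With $K_i=0$, part (a) recovers the bound of Bekci et al. (2023) without their density and dual-price assumptions. Part (c) covers the case in which the relaxation mixes two rules with weights bounded away from zero, so that $q$ has a corner at $\lambda^*$.

### 4.2. Main Steps of the Proof of Theorem 1

If $T<\ell$, then ORS ships nothing and has regret $\lesssim N$. Assume $T\ge\ell$. We analyze the *unlimited system*, in which ORS runs for $T_1$ periods and ignores exhaustion of the warehouse.

**Lemma 2 (Stability).** *Let $F$ and $G$ be distributions on $[\underline D,\overline D]$. Let $\sigma=\sigma(G,p)$ have order-up-to level $S$, and define its error $e:=\sup_{x<S}|F(x)-G(x)|$. Let $z=(a,\nu,\bar y)$ be its performance vector under $F$, and let $\hat a$ be its sales rate under $G$.*

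*(i) If $G\le F$ pointwise, then every $z'\in\mathcal Z^F$ satisfies*

$$J(z';p)-J(z;p)\le Ce\,\big(e+d(z,z')\big).$$

*(ii) In all cases, $|a-\hat a|\le Ce$. Let a run of $\sigma$ under $F$ have length $\tau$, sales $Q$, and profit $P'$ at a margin $p'\in[-\bar p,\bar p]$. Then*

$$|\mathbb E\tau-\hat\tau|+|\mathbb EQ-\hat\tau\hat a|\lesssim e+1/T,$$

$$\mathbb E[\tau g(p')-P']\lesssim g(p')-J(z;p')+e^2+1/T.$$

Let $\epsilon_{i,j}^2$ be the weighted mean of $e^2$ over the plan of store $i$ in block $j$. Let $\Delta_{i,j}(\lambda)$ be the corresponding weighted mean of the true gaps $\Delta_i(z;\lambda)$. The drawing probabilities in step 3 are within a factor $H^2$ of the weights.

**Lemma 3 (Estimation).** *There is an event $\mathcal G$ of probability at least $1-1/T$ on which $G_i\le F_i$ for all stores and blocks. For every store, $\mathbb E\sum_j\epsilon_{i,j}^2\lesssim1$. The number of its refreshes triggered in any fixed set of $n$ blocks has $L^2$ norm $\lesssim\sqrt n$.*

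**Lemma 4 (Tracking).** *We have $\mathbb E\sum_j(\rho_{k(j)}-\rho)^2\lesssim N^2$, and $|\rho_k-\rho|\lesssim N$ on every sample path.*

#### 4.2.1. Reduction to Losses per Block

Let $Q$ and $P$ be the total sales and profit of the unlimited system, and put $Z:=Q-\rho T_1$.

If the real system stops early, its sales up to that point exceed $W-NB$. From then on, the unlimited system sells at most $Z^++NB$ units and earns at most $\Lambda$ per unit. The real shelves empty within $H$ periods of stopping, at a cost of at most $CN$. Since $q^*\le q(0)\le CN$, identity (1) and Lemma 1(ii) give

$$\mathcal R(\pi^{\rm ORS})\le T_1q^*-\mathbb EP+\Lambda\mathbb EZ^++CN\ell.$$

Let $P_i^*$ be the profit of store $i$ at margin $p_i-\lambda^*$. The right side equals

$$\sum_i\mathbb E\big[T_1g_i(p_i-\lambda^*)-P_i^*\big]+\mathbb E\big[(\Lambda-\lambda^*)Z^++\lambda^*Z^-\big]+CN\ell.\tag{5}$$

Split the first sum into runs. Completing each store's last run with fictitious demands changes the sum by $O(N\ell)$. A store starts at most $\ell$ runs per block, so Lemmas 2(ii) and 3 bound this sum by $\tilde O\big(N+\mathbb E\sum_{i,j}\Delta_{i,j}(\lambda^*)\big)$.

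For the second term, let $u_j:=\rho_{k(j)}^+-\sum_i\alpha_{i,j}\ge0$ be the unused target. Step 2 gives $\lambda_ju_j=0$. Step 4 gives

$$T_k\rho_k-T_{k+1}\rho_{k+1}=(T_k-T_{k+1})\rho_k+X_k$$

for every phase but the last. Summing over phases yields

$$Z=\ell\sum_j\big(\rho_{k(j)}^--u_j\big)+X_{\rm last},\qquad|X_{\rm last}|\le N\overline D\ell.$$

Define $\mathcal L_j:=\sum_i\Delta_{i,j}(\lambda^*)+\lambda^*u_j\ge0$. Then (5) gives

$$\mathcal R(\pi^{\rm ORS})\lesssim N+\mathbb E\sum_j\big[\mathcal L_j+(\Lambda-\lambda^*)\rho_{k(j)}^-\big].\tag{6}$$

Because $\lambda^*\rho\le q^*\le CN$, Lemma 4 implies $\mathcal L_j\lesssim N$ on every path. The complement of $\mathcal G$ thus contributes $\lesssim N$ to $\mathbb E\sum_j\mathcal L_j$. From now on we bound $\mathcal L_j$ on $\mathcal G$.

Put $\delta_j:=\lambda_j-\lambda^*$. Let $a_j$ be the total weighted sales rate of the plans under the true distributions. The expression $\sum_i\Delta_{i,j}(\lambda)-q(\lambda)+\lambda(\rho-a_j)$ does not depend on $\lambda$, so

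$$\sum_i\Delta_{i,j}(\lambda^*)+q(\lambda_j)-q^*=\sum_i\Delta_{i,j}(\lambda_j)+\delta_j(\rho-a_j).$$

By Lemma 2(ii),

$$|\rho-a_j-u_j|\le\eta_j:=|\rho_{k(j)}-\rho|+C\sum_i\epsilon_{i,j}.$$

Since $\delta_ju_j=-\lambda^*u_j$, we obtain

$$\mathcal L_j+q(\lambda_j)-q^*\le\sum_i\Delta_{i,j}(\lambda_j)+|\delta_j|\eta_j.\tag{7}$$

Lemmas 3 and 4 give $\mathbb E\sum_j\eta_j^2\lesssim N^2$.

#### 4.2.2. Proof of Part (a)

Each planned rule is canonical at a price within $\Lambda/T$ of $\lambda_j$. Since $d$ is bounded, Lemma 2(i) gives

$$\Delta_{i,j}(\lambda_j)\le C(\epsilon_{i,j}+1/T).\tag{8}$$

By (7), $\mathcal L_j\le C(\eta_j+N/T)$. Also, $\rho_{k(j)}^-\le\eta_j$. Cauchy–Schwarz gives $\mathbb E\sum_j\eta_j\lesssim N\sqrt T$, and (6) proves part (a).

#### 4.2.3. Proof of Part (b)

We have $q(\Lambda)=\Lambda\rho$ and $q^*\ge\lambda^*\rho$. Hence (4) at $\lambda=\Lambda$ implies $\Lambda-\lambda^*\le\rho/(\kappa N)$, and

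$$(\Lambda-\lambda^*)\rho_k^-\le(\rho_k-\rho)^2/(\kappa N).$$

By Lemma 4, these terms contribute $\lesssim N/\kappa$ to (6).

Next take a planned rule of store $i$, with grid price $\lambda$, error $e$, and true performance vector $z$. Put $\vartheta:=e+|\delta_j|+T^{-1/2}$. If $z'$ is optimal at $\lambda^*$ and $d=d(z,z')$, Lemma 2(i) gives

$$\Delta_i(z;\lambda^*)\le Ce(e+d)+|\lambda-\lambda^*|d\le C\vartheta(\vartheta+d).$$

If the pair $z,z'$ satisfies (2) at $\lambda^*$ with constant $M$, then $d^2\le CM\vartheta(\vartheta+d)$. Therefore

$$d(z,z')\le CM\vartheta,\qquad\Delta_i(z;\lambda^*)\le CM\vartheta^2.\tag{9}$$

Take $M=M_i$. The same argument, with $e=0$ and the same $z'$, applies to the truly optimal rule $\sigma(F_i,p_i-\lambda)$. That rule is thus within distance $CM_i\vartheta$ of $z$. A second use of Lemma 2(i) gives $\Delta_i(z;\lambda)\le CM_ie\vartheta$. Averaging over the plan,

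$$\Delta_{i,j}(\lambda_j)\le CM_i\big(\epsilon_{i,j}^2+\epsilon_{i,j}|\delta_j|+1/T\big).\tag{10}$$

In (7), use (10) outside $\mathcal E$ and (8) on $\mathcal E$. Let $\zeta_j$ be the average over $\mathcal E$ of the right side of (8), with $\zeta_j=0$ if $\mathcal E$ is empty. Put $\eta_j':=\eta_j+C\sum_{i\notin\mathcal E}M_i\epsilon_{i,j}$. From (4) and $|\delta_j|\eta_j'\le\kappa N\delta_j^2/2+(\eta_j')^2/(2\kappa N)$, we get

$$
\mathcal L_j+\frac{q(\lambda_j)-q^*}2\le C\sum_{i\notin\mathcal E}M_i\Big(\epsilon_{i,j}^2+\frac1T\Big)+\frac{(\eta_j')^2}{2\kappa N}+|\mathcal E|\zeta_j.\tag{11}
$$

Minkowski's inequality and Lemmas 3 and 4 give $\mathbb E\sum_j(\eta_j')^2\lesssim\bar M^2N^2$ and $\mathbb E\sum_j\zeta_j^2\lesssim1$. In particular, $\mathbb E\sum_j\zeta_j\lesssim\sqrt T$. Summing (11) proves part (b).

#### 4.2.4. Proof of Part (c)

In blocks with $\kappa|\delta_j|\ge2\zeta_j$, the last term of (11) is at most $(q(\lambda_j)-q^*)/2$ and cancels. These blocks contribute $\lesssim M^2N/\kappa$.

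In the other blocks, $\delta_j^2\le4\zeta_j^2/\kappa^2$. Every store has $M_i^\circ\le M$, so (9) gives

$$\sum_i\Delta_{i,j}(\lambda^*)\le CM\Big(\sum_i\epsilon_{i,j}^2+N\delta_j^2+N/T\Big).$$

If $\lambda^*u_j>0$, then $\lambda_j=0$ and $|\delta_j|=\lambda^*\ge\kappa$. Since $\lambda^*u_j\lesssim N$ always, it follows that $\lambda^*u_j\lesssim N\delta_j^2/\kappa^2$. These blocks contribute $\lesssim MN/\kappa^2+N/\kappa^4$. This completes the proof of Theorem 1. ∎

## 5. Consequences of the Main Theorem

Assumption 1 remains in force, and the algorithm is unchanged.

### 5.1. Performance Under Generic Costs

**Corollary 1.** *Fix the demand distribution and the costs $w,c_i,h_i$.*

*(i) Draw $b_1,K_1,\dots,b_N,K_N$ and $W/(NT)$ independently from densities bounded by $\phi$, with the costs staying within the bounds of Section 3.1. The regret averaged over this draw is $\tilde O(N+\sqrt T)$, with a constant that also depends on $\phi$.*

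*(ii) For Lebesgue-almost every $(b_i,K_i)_{i\le N}$ and every fixed $\rho>\sum_i\mathbb ED_{i,1}$, the regret with $W=\rho T$ is polylogarithmic in $T$, with an instance-dependent constant.*

*Proof.* Regard $g_i(p,K)=\max_{z\in\mathcal Z^{F_i}}[(p+h_i)a-K\nu-h_i\bar y]$ as a convex Lipschitz function on $\mathbb R^2$. For fixed $\lambda$, let $\nabla_i(x)$ be the sum of its two centered coordinate second differences, with step $x>0$, at $(p_i-\lambda,K_i)$. Evaluating the maxima at $z$ and $z'$ gives

$$x\,d(z,z')\le\nabla_i(x)+2\Delta_i(z;\lambda)+2\Delta_i(z';\lambda).$$

It follows that, for $A\ge1$,

$$\nabla_i(x)\le Ax^2\ \text{ for all dyadic }x\in[\tfrac12(AT)^{-1/2},1]\quad\Longrightarrow\quad M_i(\lambda)\le CA.\tag{12}$$

Here dyadic means a power of two. To see (12), let $Y$ be the bracket in (2). If $Y\ge A$, use that $d$ is bounded. Otherwise take a dyadic $x\in(\frac12\sqrt{Y/A},\sqrt{Y/A}]$, which gives $d\le5\sqrt{AY}$.

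(i) For a convex Lipschitz function of one variable, the second difference with step $x$ integrates to $x^2$ times the total change in slope. Hence $\mathbb E\nabla_i(x)\le Cx^2$. Define

$$A_i(\lambda):=1+\sum_x\nabla_i(x)/x^2,$$

where the sum is over dyadic $x\in[\frac12(NT)^{-1/2},1]$. These variables are independent across stores and have mean at most $C\log(2NT)$. A Chernoff bound and a union bound show that, with probability at least $1-C/T$,

$$\sum_i\min\{A_i(\lambda)/N,1\}\le C\log(2NT)$$

at every point of a fixed grid of mesh $1/T$ in $[0,\bar p]$.

Choose the grid point $\lambda$ nearest to $\lambda^*$, and let $\mathcal E:=\{i:A_i(\lambda)>N\}$. The gaps at the two prices differ by at most $\overline D/T$, so $M_i\le CM_i(\lambda)$. By (12), both $|\mathcal E|$ and $\bar M$ are $\lesssim1$.

To verify (4), condition on the costs and define

$$\Phi(x):=\min_{\lambda\in[0,\Lambda]}\Big\{\lambda x+\sum_ig_i(p_i-\lambda)\Big\},\qquad x\in\mathbb R.$$

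This function is concave, and the measure $-\Phi''$ has mass at most $\Lambda$. We use the Hardy–Littlewood maximal inequality: for a finite measure $\mu$ on $\mathbb R$, the set of $\rho$ with $\sup_{x>0}\mu([\rho-x,\rho+x])/x>u$ has length at most $C\mu(\mathbb R)/u$.

Take $u=1/(2\kappa N)$. The density of $\rho$ is at most $\phi/N$. So, with probability at least $1-C\kappa$, for all real $x$ and all $\lambda\in[0,\Lambda]$,

$$q(\lambda)+\lambda x\ge\Phi(\rho+x)\ge q^*+\lambda^*x-\frac{x^2}{4\kappa N}.$$

Optimizing over $x$ gives (4). Thus the largest admissible $\kappa\in[0,1]$ satisfies $\mathbb E\min\{1/\kappa,\sqrt T\}\lesssim1$. Taking the smaller of the bounds in Theorem 1(a) and (b) proves (i). The failure event for the costs adds $\lesssim N/\sqrt T$.

(ii) Monotone functions are differentiable almost everywhere. Applied to the coordinate slopes of $g_i$, together with Fubini's theorem, this gives $\sup_{0<x\le1}\nabla_i(x)/x^2<\infty$ at $\lambda=0$ for almost every $(b_i,K_i)$. By (12), $M_i(0)$ is bounded in $T$.

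Sales rates are at most mean demand, so $q(\lambda)-q(0)\ge(\rho-\sum_i\mathbb ED_{i,1})\lambda$. Hence $\lambda^*=0$ and (4) holds. Apply Theorem 1(b) with $\mathcal E=\emptyset$. ∎

With $N=1$ and large $\rho$, part (ii) concerns the classical single-location problem with a fixed cost. Under Assumption 1, the square-root rate for that problem is therefore needed only on a null set of costs, for any given demand distribution.

### 5.2. Performance with Discrete Demand

**Corollary 2.** *Fix $N$, arbitrary costs, and finitely supported demand distributions. For all but finitely many $\rho$, the regret with $W=\rho T$ is polylogarithmic in $T$, with an instance-dependent constant.*

*Proof.* Only finitely many sums of demand values lie in $[0,B]$. A rule's performance depends only on $S$ and on which of these sums are below $S-s$. Once that set is fixed, $S$ ranges over an interval and $z$ is piecewise affine in $S$. Thus $\mathcal Z^{F_i}$ is a finite union of closed segments and points.

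On each segment, $\Delta_i(\cdot;\lambda^*)$ is affine and nonnegative. It is therefore identically zero, bounded away from zero, or proportional to the distance from an optimal endpoint. So $M_i^\circ$ is bounded in $T$.

The function $q$ is piecewise linear, and for all but finitely many $\rho$ none of its slopes is zero. Then $q(\lambda)-q^*\ge c|\lambda-\lambda^*|$ for some $c>0$. Theorem 1(c) applies with $\mathcal E$ equal to the set of all stores and a small fixed $\kappa$. ∎

### 5.3. Performance Without Fixed Costs

**Corollary 3.** *Suppose that every $K_i=0$ and every $F_i$ has a density between $\underline f>0$ and $\overline f$ on $[\underline D,\overline D]$. Let $N_0\ge1$ count the stores with $p_i>\lambda^*$ or $p_i=\Lambda$. For every $W$,*

$$\mathcal R(\pi^{\rm ORS})\lesssim N+\frac{N^2}{\rho+N_0},$$

*with a constant that also depends on $\underline f$ and $\overline f$.*

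The bound is always $\tilde O(N^2)$. It is $\tilde O(N)$ if $W=\Omega(NT)$, if $\lambda^*<\min_ip_i$, or if all margins are equal.

*Proof.* On $\mathcal G$, a planned rule at margin $p>0$ is a base-stock level $S$ with $0\le F(S)-p/(p+h)\le e$. It exceeds the true optimum by at most $e/\underline f$, so its gap is at most $(p+h)e^2/\underline f$. At margins $p\le0$, the gap is zero. Thus (10) holds with a constant in place of $M_i$. This was the only use of $M_i$ in the proof of Theorem 1(b), so it remains to verify (4).

Let $a_i^*$ be the left derivative of $g_i$. It is zero for $p\le0$ and equals $\mathbb E\min\{F_i^{-1}(p/(p+h_i)),D_{i,1}\}$ for $p>0$. On $(0,\bar p]$, it is at least $\underline D$ and grows at rate at least $h_i^2/((p+h_i)^3\overline f)$. Hence there is $c>0$ with

$$a_i^*(p)-a_i^*(p')\ge c(p-p')\qquad\text{for }0<p\le\bar p,\ -\bar p\le p'\le p.$$

For almost every $\lambda\in(\lambda^*,\Lambda]$, this gives $q'(\lambda)\ge q'(\lambda^*+)+cN_0(\lambda-\lambda^*)$. Moreover, $q'(\lambda^*+)\ge(\rho-N_0\overline D)^+$.

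For almost every $\lambda<\lambda^*$, it gives $-q'(\lambda)\ge cN_1(\lambda^*-\lambda)$, where $N_1\ge N_0$ counts the stores with $p_i\ge\lambda^*$. Here $q'(\lambda^*-)\le0$ also forces $N_1\ge\rho/\overline D$.

In both cases, $|q'(\lambda)|\ge c'(\rho+N_0)|\lambda-\lambda^*|$ for some $c'>0$. So (4) holds with $\kappa=\min\{1,c'(\rho+N_0)/(2N)\}$. ∎

## 6. A Lower Bound with Fixed Costs

**Theorem 2.** *Give all stores the same costs, satisfying Assumption 1, with margin $p$ and $K>0$. Suppose that $g(p)>0$ under the uniform distribution $F_0$ on $[\underline D,\overline D]$. There are $c_0>0$ and $T_0$ such that the following holds for all $N\ge2$, $T\ge T_0$, and $W=\lfloor N/2\rfloor\lfloor T/H\rfloor\underline D$.*

*Every learning policy has regret at least $c_0N\sqrt T$ on some instance with independent stores whose densities are between $1/2$ and $3/2$ times the uniform density. This remains true if demand is uncensored.*

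These instances satisfy the density and dual-price assumptions of Bekci et al. (2023). With $K=0$, the same family has regret $\tilde O(N)$ by Corollary 3. An arbitrarily small fixed cost therefore changes the worst-case order.

*Proof.* Let $D^{(n)}$ be a sum of $n$ independent demands, and define

$$\Psi_F(S):=\sum_{n\ge1}\mathbb E_F(S-D^{(n)})^+,\qquad\theta(F):=\min_{0<S\le B}\frac{K+h\Psi_F(S)}S.$$

Thus $\theta(F)$ is the least fixed and holding cost per unit of delivering a lot and selling it out. Every minimizer is at least $\underline D$. We show at the end of Appendix A that

$$g(x)=0\ \text{ under }F\text{ whenever }0<x\le\min\{\theta(F),\bar p\}.\tag{13}$$

In particular, $\theta_0:=\theta(F_0)<p$.

For $0<\varepsilon\le1/2$, put $F_\varepsilon:=F_0-\varepsilon F_0(1-F_0)$. Its density is within the stated bounds. A minimizer $S_0$ for $F_0$ exceeds $\underline D$, because $K>0$ and $\Psi_{F_0}(S)=O((S-\underline D)^2)$ near $\underline D$. By stochastic dominance,

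$$\Psi_{F_\varepsilon}(S_0)\le\Psi_{F_0}(S_0)-\varepsilon\int_0^{S_0}F_0(1-F_0)\,dx.$$

Hence $\theta_1:=\theta(F_\varepsilon)\le\theta_0-c_1\varepsilon$ for some $c_1>0$.

Pair the stores. Independently in each pair, choose one store uniformly to be *good*, with distribution $F_\varepsilon$. All other stores are *bad*, with distribution $F_0$.

An informed planner can send lots of the minimizing size for $F_\varepsilon$ to the good stores, each lot when the shelf is empty. Each good store can sell $\lfloor T/H\rfloor$ such lots, so all but at most $B$ units are sold. This gives $V^*\le V_0-(p-\theta_1)(W-B)$.

For a learning policy, apply Lemma 1(ii) and (13), with price $p-\theta_1$ at good stores and $p-\theta_0$ at bad stores. Let $Q\le W$ be its total sales. Since $p-\theta_1\ge\theta_0-\theta_1$,

$$\mathcal R(\pi)\ge(\theta_0-\theta_1)\,\mathbb E[W-Q+Q_{\rm bad}]-CN.\tag{14}$$

We finish with a standard testing argument. The Kullback–Leibler divergence between $F_0$ and $F_\varepsilon$ is at most $C\varepsilon^2$ in either direction. By Pinsker's inequality, swapping the labels in one pair changes the law of the whole demand history by at most $C\varepsilon\sqrt T$ in total variation. A store sells at most $T\overline D$ units. Averaging over the labels,

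$$\mathbb E[Q_{\rm good}-Q_{\rm bad}]\le C\lfloor N/2\rfloor T\overline D\,\varepsilon\sqrt T.$$

Choose $\varepsilon=c_2/\sqrt T$ with $c_2$ small enough that this is at most $W/2$ for $T\ge H$. Then $\mathbb EQ_{\rm bad}\ge\mathbb EQ/2-W/4$. By (14), the average regret is at least $c_1\varepsilon W/4-CN$, which is at least $c_0N\sqrt T$ for large $T$. ∎

## 7. Conclusion

Under Assumption 1, the OWMS learning problem with fixed costs has worst-case regret of order $N\sqrt T$, up to logarithms. One algorithm attains this rate and also adapts to easier instances. Its expected regret is $\tilde O(N+\sqrt T)$ under independent random costs and stock with bounded densities, and its regret is polylogarithmic under the growth conditions of Theorem 1(c).

Several limitations remain. We have not optimized the logarithmic factors, so Corollary 3 does not establish the exact order $N\log T$. We do not know whether the $\sqrt T$ term in Corollary 1(i) is necessary. Finally, our proofs use bounded demand with $\underline D>0$, so they do not cover the unbounded-demand extension of Bekci et al. (2023).

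## Appendix A. Proof of Lemma 1

The optimality of $(s,S)$ rules is classical. We use a bounded relative value function, in the spirit of Zheng (1991).

**Part (i).** For $p\le0$, no period has positive profit. Take the idle rule, $v=0$, and $\gamma=0$.

For $p>0$, put $r(y):=py^+-(p+h)\mathbb E(y-D)^+$. On $[0,\infty)$, this is the expected one-period profit before the fixed cost, and it is concave. For $\gamma\ge0$, define $v=0$ on $(-\infty,0]$ and

$$v(y)=\big(r(y)-\gamma+\mathbb Ev(y-D)\big)^+.\tag{15}$$

Since $D\ge\underline D$, the $n$th iterate $v_n$ of (15), started from zero, equals $v$ on $(-\infty,n\underline D]$. So $v$ is jointly continuous in $(y,\gamma)$. Because $r\le0$ on $[B,\infty)$, the maximum of $v$ is attained in $[0,B]$. This maximum is zero exactly when $\gamma\ge\max r$.

Fix the least $\gamma\ge0$ with $\max v\le K$. Then

$$0\le v\le K,\qquad v(y)\ge r(y)-\gamma+\mathbb Ev(y-D).\tag{16}$$

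Summing (16) over a cycle shows that every rule has $J\le\gamma$. If $\gamma=0$, the canonical rule is idle.

If $\gamma>0$, then $\max v=K$. Let $s>0$ be the least solution of $r(s)=\gamma$, so that $v=0$ on $(-\infty,s]$. Let $S$ be the least point of $[s,B]$ with $v(S)=K$. This pair is the canonical rule.

If $K=0$, then $S=s$ is the least maximizer of $r$, which is the stated quantile. If $K>0$, then $K=v(S)\le r(S)-\gamma+K$. In both cases, concavity gives $r\ge\gamma$ on $[s,S]$, so the last inequality in (16) is an equality there. A cycle starts where $v=K$ and ends where $v=0$. Hence $J=\gamma=g(p)$.

Let $\mu_\sigma$ be the long-run distribution of the post-delivery level. Shifting both $s$ and $S$ down leaves $\nu$ unchanged and cannot increase profit. Taking left derivatives gives

$$\int\big[(p+h)\mathbb P(D\ge y)-h\big]\,\mu_\sigma(dy)\ge0.$$

A cycle contains at most one period with $D\ge y$. Therefore

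$$\chi=\nu^{-1}\int\mathbb P(D\ge y)\,\mu_\sigma(dy)\ge\frac h{p+h}\ge\frac1H.$$

**Part (ii).** By (16), for all $y\ge I\ge0$,

$$r(y)-K\mathbf 1\{y>I\}\le\gamma+v(I)-\mathbb Ev((y-D)^+).$$

Use this at margin $p_i-\lambda_i$ and sum over the first $T-1$ periods. The expected profit of store $i$ at margin $p_i$ in those periods is at most $Tg_i(p_i-\lambda_i)+\lambda_i\mathbb EQ_i$. Its last-period profit minus $c_iI_{i,T+1}$ is at most $\bar p\overline D$, because $c_i+h_i\ge0$. Now apply (1). The bound on $V^*$ follows from $\lambda_i=\lambda^*$ and $\sum_iQ_i\le W$. ∎

**Proof of (13).** Consider (15) at margin $x$ with $\gamma=0$. If $v$ has a positive maximum at $S\le B$, then $r(S)\ge0$, so $r\ge0$ on $[0,S]$. Unrolling (15) gives $v(S)=xS-h\Psi_F(S)\le K$. Thus the least admissible $\gamma$ is zero. ∎

## Appendix B. Proof of Lemma 2

**Part (i).** The case $p\le0$ is immediate. For $p>0$, let $v$ and $\gamma$ be constructed under $G$, and put $\psi(y):=(p+h)y^+-v(y)$.

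*Step 1: $\psi$ is nondecreasing, and $\psi'$ has variation at most $C$ on $(-\infty,B]$.* Expectations in this step are under $G$. The functions $u_n(y):=py^+-v_n(y)$ satisfy

$$u_{n+1}(y)=\min\big\{py^+,\ \gamma+h\mathbb E(y-D)^++\mathbb Eu_n(y-D)\big\}.$$

By induction they are nondecreasing. Hence so are $py^+-v(y)$ and $\psi$.

Let $\Gamma(y):=(p+h)\sum_{n\ge1}\mathbb E(y-D^{(n)})^+$. This function is convex and satisfies $\Gamma(y)=(p+h)\mathbb E(y-D)^++\mathbb E\Gamma(y-D)$. Therefore

$$(v_{n+1}+\Gamma)(y)=\max\big\{\Gamma(y),\ py^+-\gamma+\mathbb E(v_n+\Gamma)(y-D)\big\}.$$

By induction, $v+\Gamma$ is convex. On $(-\infty,B]$, the slopes of $\Gamma$ lie in $[0,(p+h)H]$, and those of $v+\Gamma$ lie in $[0,p+(p+h)H]$. The variation bound follows from $\psi=(p+h)y^++\Gamma-(v+\Gamma)$.

*Step 2: the model error acts as an extra reward.* Define

$$\xi(y):=\mathbb E_F\psi(y-D)-\mathbb E_G\psi(y-D)=\int_0^\infty(F-G)(x)\,\psi'(y-x)\,dx.$$

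Inequality (16) under $G$ reads $v(y)\ge py^+-\gamma-\mathbb E_G\psi(y-D)$. Equivalently,

$$v(y)\ge r_F(y)+\xi(y)-\gamma+\mathbb E_Fv(y-D),$$

with equality on $[s,S]$ if $\sigma$ is not idle. Sum this over a cycle of any rule $\sigma'$ under $F$, with performance vector $z'$. The result is

$$J(z';p)+\int\xi\,d\mu_{\sigma'}\le\gamma,$$

with equality for $\sigma'=\sigma$. Since $\xi(0)=0$, this also covers idle rules.

Let $\xi_0$ be the integral defining $\xi$, restricted to $x\in[0,S)$. The integrand is nonnegative and vanishes for $x>y$. Hence $\xi_0\le\xi$, with equality on $[0,S]$. By Step 1, for $y,y'\in[0,B]$,

$$|\xi_0(y)-\xi_0(y')|\le e\int_0^\infty|\psi'(y-x)-\psi'(y'-x)|\,dx\le Ce|y-y'|.$$

Let $\mathsf W\le B$ be the Wasserstein-1 distance between $\mu_\sigma$ and $\mu_{\sigma'}$, both under $F$. Then

$$J(z';p)-J(z;p)\le\int\xi_0\,d(\mu_\sigma-\mu_{\sigma'})\le Ce\,\mathsf W.\tag{17}$$

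*Step 3: the performance vectors control $\mathsf W$.* If either rule is idle, then $\mathsf W=|\bar y-\bar y'|$.

Otherwise, let $U:=\sum_{n\ge0}\mathbb P_F(D^{(n)}\in\cdot)$, and let $U_\sigma$ be its restriction to $\{0\}\cup[0,S-s)$. This restriction has mass $1/\nu\in[1,H]$. Moreover, $\mu_\sigma$ is the law of $S-Y$, where $Y$ has law $\nu U_\sigma$.

The sets defining $U_\sigma$ and $U_{\sigma'}$ are nested. So if $\nu\ge\nu'$, the laws of $Y$ and $Y'$ are at total variation distance $1-\nu'/\nu\le H|\nu-\nu'|$. We can therefore couple them with $\mathbb E|Y-Y'|\le BH|\nu-\nu'|$. Since $S=\bar y+\mathbb EY$,

$$\mathsf W\le|\bar y-\bar y'|+2BH|\nu-\nu'|.$$

Let $x$ be the left side of (17), and assume $x>0$. The formula for $J$ gives $h|\bar y-\bar y'|\le x+Cd(z,z')$. Thus (17) yields both $x\le Ce$ and $x\le Ce(x+d(z,z'))$. Substituting the first bound into the second proves (i) for rules. It extends to all of $\mathcal Z^F$ by continuity.

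**Part (ii).** The idle case is immediate. Otherwise, replacing summands one at a time gives

$$|\mathbb P_F(D^{(n)}\le x)-\mathbb P_G(D^{(n)}\le x)|\le ne\qquad(x<S).$$

Only $n<H$ matters. So the measures $U_\sigma$ under $F$ and $G$ differ by at most $Ce$ on every interval.

A cycle's mean length, mean sales, and probability of ending empty are the $U_\sigma$-integrals of $1$, $\mathbb E\min(S-x,D)$, and $\mathbb P(D\ge S-x)$. These integrands are bounded and monotone, and they differ by at most $Ce$ between $F$ and $G$. Hence each of the three cycle statistics differs by at most $Ce$. In particular, $|a-\hat a|\le Ce$.

If $Ce>1/(2H)$, the bounds on runs are trivial, because their left sides are $O(\ell)$. Otherwise $\chi\ge1/(2H)$ under $F$, so $(1-\chi)^m\le1/T$. The number of cycles in a run is a stopping time with mean

$$\frac{1-(1-\chi)^m}\chi=\frac1\chi+O(1/T).$$

The run continues beyond its $m$th cycle with probability at most $1/T$, and then for at most $H$ periods. Wald's identity now gives, with $\nu$ and $\chi$ taken under $F$,

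$$\mathbb E(\tau,Q,P')=\frac{\big(1,\ a,\ J(z;p')\big)}{\nu\chi}+O(1/T).$$

Both claims follow. ∎

## Appendix C. Proof of Lemma 3

*Concentration.* Fix a store, and write $F(A)$ for the probability of a set $A$. For an interval $A$, put

$$R_t(A):=\#\{t'<t:D_{t'}\in A,\ D_{t'}<y_{t'}\},\qquad\bar R_t(A):=\int_An_t\,dF.$$

Then $\bar R_t(A)$ is the compensator of $R_t(A)$. Enlarging the probability space if needed, write $D_t=F^{-1}(\omega_t)$ with $\omega_t$ uniform and independent of the past. Define $R_t$ and its compensator in the same way for intervals of $\omega$.

For a fixed interval and $|\theta|\le1$, the process $\exp\{\theta(R_t-\bar R_t)-\theta^2\bar R_t\}$ is a supermartingale, because $\exp(\theta)-1\le\theta+\theta^2$. Let $L:=\log(2NT^4)$. The process ever exceeds $\exp(L)$ with probability at most $\exp(-L)$.

Take a union bound over the stores, over $\theta=\pm1,\pm1/2,\dots,\pm1/T$, and over the at most $T^2$ intervals of $\omega$ with endpoints in $\{0,1/T,\dots,1\}$. On an event $\mathcal G$ of probability at least $1-1/T$, optimizing over $\theta$ gives $|R_t-\bar R_t|\le2\sqrt{L\bar R_t}+L$ for all these intervals and all $t$.

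Every demand interval corresponds to an interval of $\omega$. It lies between two grid intervals, the inner one possibly empty, whose compensators differ by at most 2. Thus on $\mathcal G$,

$$|R_t(A)-\bar R_t(A)|\le2\beta\sqrt{\bar R_t(A)}+\beta^2\quad\text{for all intervals }A\text{ and all }t.\tag{18}$$

*Error of a new model.* Let $A\subseteq A_l$ be an interval, and put $\beta_l:=\beta2^{-l/2}$. We have

$$\hat F_t(A)-F(A)=\int_An_t^{-1}\,d(R_t-\bar R_t).$$

On $A$, the function $1/n_t$ is monotone and at most $2^{-l}$. Apply (18) to its upper level sets, using $\bar R_t(A)\le2^{l+1}F(A)$. This gives

$$|\hat F_t(A)-F(A)|\le2\sqrt2\,\beta_l\sqrt{F(A)}+\beta_l^2.$$

Treating the cases $F(A)\ge\beta_l^2$ and $F(A)<\beta_l^2$ separately, we get $\big|\sqrt{\hat F_t(A)}-\sqrt{F(A)}\big|\le4\beta_l$.

So the term of (3) for $A=A_l\cap[0,x]$ is at most $F(A)$, which proves $G\le F$. The same term falls short of $F(A)$ by at most $\min\{F(A),16\beta_l\sqrt{F(A)}\}$.

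*Error of the model in use.* The last bound is increasing and subadditive in $F(A)$. Split each $A_l\cap[0,S)$ into its parts inside and outside $\mathcal O_j$. Do the same for the set where the count was zero when the model was built; there the shortfall is at most $F(A)\le\sqrt{F(A)}$.

Outside $\mathcal O_j$, the quantity $1+n_t(x)$ has at most doubled since the model was built. There are $O(\log T)$ sets $A_l$. Hence, on $\mathcal G$, a rule with level $S$ in block $j$ has

$$e^2\lesssim F\big(\mathcal O_j\cap[0,S)\big)^2+\int_{[0,S)}\frac{dF(x)}{1+n_{t_j}(x)}.\tag{19}$$

*Summation.* Let $\iota_j$ indicate that block $j$ triggers a refresh. If $\iota_j=1$, then $1+n_t(x)$ more than doubles between two consecutive refreshes for every $x\in\mathcal O_j$. Integrating over $x$ gives

$$\sum_j\iota_jF(\mathcal O_j)\le\log_2(1+T).\tag{20}$$

Let $S_j$ and $e_j$ be the level and error of the first run started in block $j$. That run increases $n_t(x)$ for every $x<S_j$. So the integrals in (19) with $S=S_j$ sum to at most $1+\log T$.

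Put $o_j:=F(\mathcal O_j\cap[0,S_j))$. Given the history and the drawn rule, the first demand of this run triggers a refresh with probability $o_j$. Hence $\mathbb Eo_j^2\le\mathbb E[\iota_jF(\mathcal O_j)]$.

Off $\mathcal G$ we use $e_j\le1$. Then (19) and (20) give $\mathbb E\sum_je_j^2\lesssim1$. Since $\mathbb E\epsilon_{i,j}^2\le H^2\,\mathbb Ee_j^2$, the bound on the errors follows.

Finally, let $f_j$ be the conditional mean of $\iota_j$ at the start of block $j$. Then $f_j\le\ell F(\mathcal O_j)$, so (20) gives

$$\mathbb E\sum_jf_j^2\le\ell\,\mathbb E\sum_j\iota_jF(\mathcal O_j)\lesssim1.$$

Over $n$ blocks, $\|\sum f_j\|_2\lesssim\sqrt n$ by Cauchy–Schwarz, and $\|\sum(\iota_j-f_j)\|_2\le\sqrt n$ by martingale orthogonality. ∎

## Appendix D. Proof of Lemma 4

Fix a phase $k$ with $n$ periods. We first show that $\|X_k\|_2\lesssim N\sqrt n$.

*Movement of the plan.* Let $j$ and $j+1$ be blocks of this phase, and suppose $R$ models are refreshed between them. We claim that

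$$\sum_i|\alpha_{i,j+1}-\alpha_{i,j}|\le2\overline DR.\tag{21}$$

The refreshed stores contribute at most $\overline DR$. If the price is unchanged, the other stores do not move.

If $\lambda_{j+1}>\lambda_j$, the rates of the other stores all weakly decrease. The new price is positive, so the new total equals $\rho_k^+$ and is at least the old total. The combined decrease is therefore at most $\overline DR$. The case $\lambda_{j+1}<\lambda_j$ is symmetric, which proves (21).

*Errors within runs.* For a run of store $i$ started in block $j$, put $Y:=Q-\alpha_{i,j}\tau$, where $Q$ is its sales and $\tau$ its length. Under the drawing probabilities of step 3, the quantity $\hat\tau(\hat a-\alpha_{i,j})$ has mean zero. By Lemma 2(ii), the conditional mean of $Y$ before the draw is $\lesssim\epsilon_{i,j}+1/T$ in absolute value. Also, $|Y|\le\overline D\ell$.

The store starts at most $n$ runs in the phase and at most $\ell$ in each block. Martingale orthogonality, Cauchy–Schwarz, and Lemma 3 give

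$$\Big\|\sum_{\text{runs started in phase }k}Y\Big\|_2\lesssim\sqrt n+\sqrt n\,\Big(\mathbb E\sum_j\epsilon_{i,j}^2\Big)^{1/2}\lesssim\sqrt n.$$

*Conclusion.* The sum of these $Y$ over all stores differs from $X_k$ for two reasons. Runs that cross the ends of the phase contribute $O(N\ell)$. Runs that cross from a block $j$ into block $j+1$ are charged at the old rate, which contributes at most $\ell\sum_i|\alpha_{i,j+1}-\alpha_{i,j}|$ at that boundary. By (21) and Lemma 3, the total of these terms has $L^2$ norm $\lesssim N\sqrt n$. Hence $\|X_k\|_2\lesssim N\sqrt n$.

Every phase but the last has $n\le2T_{k+1}$. Therefore

$$\|\rho_k-\rho\|_2\le\sum_{k'<k}\frac{\|X_{k'}\|_2}{T_{k'+1}}\lesssim\frac N{\sqrt{T_k}}.$$

Phase $k$ has at most $T_k$ blocks, and there are $O(\log T)$ phases. This proves the first claim. The second follows from $|X_k|\le N\overline Dn\le2N\overline DT_{k+1}$. ∎
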